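# The Facets of the Hop Constrained Chain Polytope and Its Dominant: Characterization, Number and Coefficient Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the convex hull of the $(s,t)$-chains with at most $k$ arcs in a complete digraph with $n$ inner nodes. Grötschel and Stephan classified its $0/\pm1$-facets and the $0/1$-facets of its dominant. We remove the restriction on the coefficients. For $3\le k\le n$, the nontrivial facets of both polyhedra are in bijection with integral Bellman–Ford tables that satisfy covering and rank conditions. We then determine the size of these complete descriptions. As $n/k\to\infty$, the dominant has $(n/k)^{(1+o(1))(k-1)n}$ facets if $k\ge4$, and the polytope has $(n/k)^{(1+o(1))(k-2)n}$ facets if $k\ge5$. For large $n$, the largest coefficient needed is $2^{\Theta(kn)}$. This holds for the polytope if $5\le k\le n$, and for the dominant if $4\le k\le(1-\varepsilon)n$ with $\varepsilon>0$ fixed.

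## 1. Chains and their polyhedra

We work with the following data.

- The digraph $D=(N,A)$ has node set $N=V\cup\{s,t\}$, where $V=\{1,\dots,n\}$. Its arcs are $(s,i)$ and $(i,t)$ for $i\in V$, and $(i,j)$ for distinct $i,j\in V$.
- The hop limit $k$ satisfies $3\le k\le n$. We put $m=k-1$.

An $(s,t)$-*chain* $C$ leads from $s$ to $t$ and may repeat nodes and arcs. The vector $\chi^C$ counts how often each arc is used. The *hop constrained chain polytope* and its *dominant* are
$$P=P(n,k)=\operatorname{conv}\{\chi^C: C\text{ an }(s,t)\text{-chain},\ |C|\le k\},\qquad P^+=P+\mathbb R^A_+ .$$
We treat them together, and write
$$d=k-2\ \text{ for }P,\qquad d=k-1\ \text{ for }P^+ .$$

The dominant is full-dimensional. The polytope satisfies the flow equations
$$\sum_{(i,j)\in A}(\psi_j-\psi_i)x_{ij}=\psi_t-\psi_s\qquad(\psi\in\mathbb R^N).\tag{1}$$
Call a linear constraint *normalized* if its right hand side and its coefficients on all arcs $(i,t)$ are zero. Every constraint is normalized by adding exactly one equation (1). The chains $s,i,t$ and $s,i,j,t$ show that a normalized equation valid on $P$ is zero. Hence (1) lists all equations valid on $P$.

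A facet is *trivial* if it is defined by some $x_a\ge0$. Each facet has a unique *standard inequality* $\sigma^Tx\ge r$, in which $(\sigma,r)$ is integral, has greatest common divisor 1, and is normalized in the case of $P$. The largest absolute value in $(\sigma,r)$ is the *height* of the facet.

For either polyhedron we study three quantities:

- $f$, the number of facets;
- $f_H$, the number of nontrivial facets of height at most $H$;
- $\kappa$, the least number such that every facet is defined by some integral inequality whose left hand side coefficients have absolute value at most $\kappa$.

## 2. Known results

Without a hop limit, the dominant is described by cut and nonnegativity inequalities [8]. Complete descriptions with coefficients in $\{-1,0,1\}$ were given by Dahl and Gouveia [2] for the 3-hop path polytope, and by Dahl, Foldnes and Gouveia [1] for the 4-hop walk polytope, which equals $P(n,4)$. The $r$-jump inequalities of [1] define facets of $P^+$ for $k\ge4$.

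The closest earlier work is that of Stephan [9] and Grötschel and Stephan [5]. By projecting the flow formulation of the Moore–Bellman–Ford algorithm, they classify the $0/1$-facets of $P^+$ and the $0/\pm1$-facets of $P$. They also generalize the jump inequalities, a class studied further by Riedl [7]. Complete linear descriptions of $P$ and $P^+$ are posed as an open question in [9].

## 3. Contribution

This paper proves the following.

- **All facets (Theorem 2).** For $3\le k\le n$ we characterize the facets of $P$ and $P^+$ with no bound on the coefficients. The characterization is a criterion that can be checked in polynomial time and includes a rank condition.
- **Their number (Theorem 7).** Let $k\ge5$ for $P$ and $k\ge4$ for $P^+$. As $n/k\to\infty$, uniformly in $k$ and $H$,
$$\ln f_H\sim n\ln\binom{\min\{H,n\}+d}{d},\qquad \ln f\sim dn\ln\frac nk .$$
- **Their coefficients (Theorem 8).** For large $n$ we have $\kappa=2^{\Theta(kn)}$. This holds for $P$ if $5\le k\le n$, and for $P^+$ if $4\le k\le(1-\varepsilon)n$ with $\varepsilon>0$ fixed.

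For example, $P^+(n,4)$ and $P(n,5)$ each have $n^{(3+o(1))n}$ facets, of which only $2^{O(n)}$ have height below any fixed bound. For $k=\lfloor n/2\rfloor$, both polyhedra need coefficients $2^{\Theta(n^2)}$, which is exponential in their dimension.

Several ideas come from elsewhere. The framework of Section 4 is that of [5, 9]. The count in Lemma 3 is in the spirit of the bound of Graham, Yao and Yao [4] on shortest path patterns. The network in Lemma 9 is a directed version of the one Kociumaka and Polak [6] use for a running time lower bound. Forcing large numbers by repeated doubling inside a three-index array is a device also used by De Loera and Onn [3].

## 4. The DP-graph and its projection

The dynamic programming graph has the *states* $s$, $t$, and $[i,\ell]$ for $i\in V$ and $1\le\ell\le m$. Its arcs, called *steps*, are
$$s\to[i,1],\qquad [i,\ell]\to[j,\ell+1],\qquad [i,m]\to t .$$
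They are *copies* of $(s,i)$, $(i,j)$ and $(i,t)$, respectively, except that a step with $i=j$ is a *waiting step*. A *route* is an $(s,t)$-path of steps. Deleting waiting steps maps the routes onto the chains with at most $k$ arcs.

A *potential* is a function $\pi$ on the states with $\pi_s=0$ whose *rows* $(\pi_{i1},\dots,\pi_{im})$ are nonincreasing. We write $r=\pi_t$. The *rise* of a function on a step is its value at the head minus its value at the tail. Put
$$\sigma^\pi_a=\max\{\text{rise of }\pi\text{ on }e: e\text{ a copy of }a\},\qquad \sigma^{\pi,+}_a=\max\{0,\sigma^\pi_a\}.$$
Let $\sigma=\sigma^\pi$ when discussing $P$, and $\sigma=\sigma^{\pi,+}$ when discussing $P^+$.

Copies of $a$ get length $\sigma_a$, and waiting steps get length 0. The *slack* of a step is its length minus the rise of $\pi$. Slacks are nonnegative, and along a route for $C$ they add up to $\sigma^T\chi^C-r$. Thus
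$$\sigma^Tx\ge r\tag{2}$$
is valid for the polyhedron in question.

A step is *tight* if its slack is zero. A step or state is *live* if it lies on a route of tight steps. These routes represent exactly the chains that satisfy (2) with equality, which we call tight chains.

## 5. Characterization of all facets

**Definition 1.** A *flex* of $\pi$ is a real function $y$ on the live states, with $y_s=0$, such that:

- $y$ has rise 0 on every live waiting step;
- $y$ has equal rises on any two live copies of the same arc;
- for $P^+$, $y$ has rise 0 on every live step of length 0;
- for $P$, $y$ vanishes at $t$ and at all live states $[i,m]$.

The potential $\pi$ is *admissible* if the following hold.

**(A1)** $\pi$ is integral with greatest common divisor 1. For $P^+$, all entries lie in $[0,r]$. For $P$, we have $r=0$ and $\pi_{im}=0$ for all $i$.

**(A2)** Every state $[i,\ell]$ is entered by a tight step. For $P^+$, this is required only if $\pi_{i\ell}<r$.

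**(A3)** Every arc $a$ has a live copy. For $P^+$, this is required only if $\sigma_a>0$.

**(A4)** Every flex is a multiple of the restriction of $\pi$ to the live states.

**Theorem 2.** *Let $3\le k\le n$. For each of $P$ and $P^+$, assigning to $\pi$ the face defined by (2) is a bijection from the admissible potentials to the nontrivial facets. Moreover, (2) is the standard inequality of that facet, and its height is the largest entry of $\pi$.*

Together with nonnegativity, and with (1) for $P$, these inequalities therefore form a complete linear description, and none of them can be omitted.

*Proof.* We first show that, under (A1) and (A3), the face $F$ defined by (2) is a facet if and only if (A4) holds.

The face $F$ is the convex hull of the tight chains. For $P^+$, one adds the cone generated by the unit vectors of the arcs with $\sigma_a=0$. By (A1) and (A3), $F$ is nonempty and $(\sigma,r)\ne0$. Let $E$ be the space of equations $c^Tx=\gamma$ valid on $F$, required to be normalized in the case of $P$. Then $F$ is a facet exactly when $\dim E=1$. For $P^+$, every member of $E$ has $c_a=0$ whenever $\sigma_a=0$.

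Given $(c,\gamma)\in E$, let $y_v$ be the $c$-length of a path of live steps from $s$ to the live state $v$. Any two such paths extend to tight routes by the same continuation, so $y_v$ is well defined. The function $y$ is a flex with $y_t=\gamma$, and by (A3) it determines $c$.

Conversely, given a flex $y$, let $c_a$ be its rise on the live copies of $a$, or 0 if there are none. Summing along tight routes gives $(c,y_t)\in E$. So $E$ is isomorphic to the space of flexes, and $(\sigma,r)$ corresponds to $\pi$. This proves the claim.

An admissible potential thus defines a facet. The facet is nontrivial, by (A3) for $P$ and by $r>0$ for $P^+$.

Now let $\sigma^Tx\ge r$ be the standard inequality of a nontrivial facet $F$. For $P^+$ we have $\sigma\ge0$ and $r>0$. Let $\pi_{i\ell}$ be the least $\sigma$-length of an $(s,i)$-chain with at most $\ell$ arcs. For $P^+$, replace values above $r$ by $r$. Put $\pi_s=0$ and $\pi_t=r$. We call this the *Bellman–Ford table* of $(\sigma,r)$. It is a potential whose rise on each step is at most the $\sigma$-length of that step.

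Since $F$ lies in no hyperplane $x_a=0$, every arc lies on a tight chain. For $P^+$, this applies to the arcs with $\sigma_a>0$. On a route for a tight chain, all rises equal the lengths. Hence $\sigma=\sigma^\pi$ or $\sigma=\sigma^{\pi,+}$, respectively, and (A3) holds.

For $P$, the live step $[i,m]\to t$ gives $\pi_{im}=0$. A common divisor of the entries of $\pi$ divides $(\sigma,r)$, so (A1) holds. The Bellman–Ford recursion gives (A2), and the claim gives (A4).

Finally, let $\pi$ be any admissible potential. By (A2) and induction on $\ell$, it is the Bellman–Ford table of its own inequality (2). A common divisor of $(\sigma,r)$ therefore divides $\pi$. So (2) is standard, and the facet determines $\pi$.

No number in (2) exceeds the largest entry of $\pi$ in absolute value. That entry equals $r$ for $P^+$, and equals some $\sigma_{si}=\pi_{i1}$ for $P$. ∎

## 6. Upper bounds

**Lemma 3.** *Let $3\le k\le n$.*

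(i) *Every nontrivial facet of $P$ or $P^+$ has height at most $2^{dn}$.*

(ii) *Every facet of $P^+$ has height at most $2^{2n(n-k+1)}$.*

(iii) *For both polyhedra, $f\le(Cn/k)^{dn}$ with an absolute constant $C$.*

*Proof.* Let $\pi$ be admissible.

(i) After removing the values prescribed to be zero, the flex equations have at most $dn+1$ unknowns. Their solution space is a line. Each equation has at most four nonzero coefficients, all $\pm1$, and hence Euclidean norm at most 2.

By Cramer's rule and Hadamard's inequality, there is a nonzero integral flex $y$ with entries of absolute value at most $2^{dn}$. Its associated equation $(c,\gamma)$ is integral, so it is an integral multiple of $(\sigma,r)$. Thus $\pi\le|y|$ on the live states. The largest entry of $\pi$ is attained at a live state, namely $t$ for $P^+$ and some $[i,1]$ for $P$.

(ii) If (2) is valid for all $(s,t)$-paths, it defines a facet of the ordinary path dominant and has height 1. Otherwise, take a $\sigma$-shortest simple $(s,t)$-path. It has $k+h$ arcs, where $1\le h\le n-k+1$.

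Let $i$ be its $p$-th inner node, and let $\alpha$ and $\beta$ be the lengths of the parts before and after $i$. For $\ell\ge p$ we have $\pi_{i\ell}=\alpha$. If $\ell\le p-h$ and $[i,\ell]$ is live, then a shortest continuation from $[i,\ell]$ has length $\beta$, so $\pi_{i\ell}=r-\beta$. Row $i$ therefore takes at most $h+1$ values on live states. At most $n-k$ nodes are off the path.

Two live states in one row with the same value of $\pi$ are joined by live waiting steps, so their unknowns can be identified. This leaves at most $2n(n-k+1)+1$ unknowns, and the equations still have norm at most 2. Now argue as in (i).

(iii) Choose a basis of the flex equations in (i). It has at most $dn$ members. Each either prescribes rise 0 on one step of length 0, or equates the rises on two copies of one arc. Let $B$ be the multiset of the at most $2dn$ steps involved. The *record* of $\pi$ consists of:

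- the set $\Lambda$ of live states;
- the multisets $A_0$ and $A_1$ of arcs of $D$ belonging to the basis equations of the first and second kind, with waiting steps ignored;
- the vector $b=\sum_{e\in B}(\mathbf 1_{\mathrm{head}(e)}-\mathbf 1_{\mathrm{tail}(e)})$.

We claim that the record determines the facet. Suppose that an admissible $\pi'$, with lengths $\sigma'$ and multiset $B'$, has the same record. The total slack of $B$ with respect to $\pi'$ is
$$\sigma'(A_0)+2\sigma'(A_1)-b^T\pi'.$$
This is also the total slack of $B'$ with respect to $\pi'$, which is zero. So every step of $B$ is tight for $\pi'$. In addition, $\sigma'$ vanishes on $A_0$.

Hence $\pi'$ satisfies the basis equations chosen for $\pi$. By (A4), $\pi'=\lambda\pi$ on $\Lambda$. Here $\lambda>0$, since both potentials are nonnegative and not identically zero on $\Lambda$. By (A3), the maxima defining $\sigma$ and $\sigma'$ may be restricted to copies with both ends in $\Lambda$, together with the value 0 for $P^+$. So the two inequalities are proportional, which proves the claim.

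It remains to count records. There are at most $kn$ states, and $\|b\|_1\le4kn$. This gives $2^{O(kn)}$ choices for $(\Lambda,b)$. Since $|A|=n^2+n$, the number of choices for $(A_0,A_1)$ is at most
$$\binom{2|A|+dn}{dn}\le\Big(\frac{4en}{d}\Big)^{dn}.$$
As $d\ge k/3$ and there are at most $|A|$ trivial facets, the bound follows. ∎

## 7. Frames

To match Lemma 3(iii), we construct a small set of rows that forces (A4) while leaving the other rows almost free. The *gaps* of row $i$ are
$$g_i(\ell)=\pi_{i\ell}-\pi_{i,\ell+1}\quad(\ell<m),\qquad g_i(m)=\pi_{im}.$$

**Definition 4.** Let $k\ge4$. Take integers $1=a_0<a_1<\dots<a_h=r$ and a set $G\subseteq\{0,\dots,r\}$ such that:

- $0,1\in G$, and $g\in G$ implies $r-g\in G$;
- $a_{p+1}-a_p\in G\cap\{a_0,\dots,a_p\}$ for $0\le p<h$;
- for every $g\in G$, either $g$ or $r-g$ is one of the $a_p$.

The associated *frame* consists of the rows
$$T(a,\ell)=(\underbrace{r,\dots,r}_{\ell-1},a,0,\dots,0)\quad(a\in G,\ 1\le\ell\le m),$$
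$$S_p=(a_{p+1},a_p,0,\dots,0)\quad(0\le p<h).$$
It has at most $m|G|+h$ rows.

**Example.** For $r=1$, the frame is the staircase matrix of the 1-jump inequality in [9]. For $k=4$ and $r=2$, its rows are $000$, $100$, $200$, $210$, $220$, $221$ and $222$.

**Theorem 5.** *Let $k\ge4$, and let $\pi$ be an integral potential with $\pi_t=r$ and entries in $[0,r]$. Suppose that every row of a frame occurs in $\pi$, and that all gaps of all other rows lie in $G$.*

(i) *The potential $\pi$ is admissible for $P^+$.*

(ii) *If $k\ge5$, the potential $\hat\pi$ given by $\hat\pi_{i\ell}=\pi_{i\ell}-\pi_{im}$ and $\hat\pi_t=0$ is admissible for $P$.*

*Both facets have height $r$.*

*Proof.* The rows $T(1,1)$ and $T(r,1)$ give (A1) and the height. For each frame row, fix a node carrying it and denote that node by the same symbol.

For $i,j\in V$, consider the sequence $\rho(u)=\pi_{j,u+1}-\pi_{iu}$, $1\le u<m$. If its maximum is nonnegative, the steps attaining it are tight in both (i) and (ii). Indeed, passing to $\hat\pi$ changes $\rho$ only by a constant. This observation includes $i=j$, where a nonnegative maximum must be 0.

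*Step 1: all states and all tight steps are live.* For $1\le\ell\le m+1$, let $R_\ell$ be the frame row with $r$ in the positions before $\ell$ and 0 elsewhere.

For $\ell\ge2$, the pair $(R_{\ell-1},i)$ has maximum $\pi_{i\ell}\ge0$ at $u=\ell-1$. For $\ell<m$, the pair $(i,R_{\ell+2})$ has maximum $r-\pi_{i\ell}\ge0$ at $u=\ell$. All steps at $s$ and $t$ are tight. So every state $[i,\ell]$ has a tight entering step and a tight leaving step. This proves the assertion, and with it (A2) and (A3).

Now let $y$ be a flex, and put $\gamma_i(\ell)=y_{i\ell}-y_{i,\ell+1}$ for $\ell<m$. In case (i), $y$ vanishes wherever $\pi$ does, because such states are reached from $s$ by live steps of length 0.

*Step 2: equal gaps in $G$ have equal values of $\gamma$.* For $g\in G$, define $\varphi(g)=\gamma_{T(g,1)}(1)$. We show that $\gamma_i(\ell)=\varphi(g)$ whenever $\ell<m$ and $g_i(\ell)=g\in G$.

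If $\ell\ge2$, the pair $(T(g,\ell-1),i)$ attains its maximum $\pi_{i,\ell+1}\ge0$ at both $u=\ell-1$ and $u=\ell$. Therefore $\gamma_i(\ell)=\gamma_{T(g,\ell-1)}(\ell-1)$, which equals $\varphi(g)$ by induction on $\ell$.

If $\ell=1$, the pair $(i,T(r-g,3))$ attains its maximum $r-\pi_{i1}\ge0$ at $u=1$ and $u=2$. Hence $\gamma_i(1)=\gamma_{T(r-g,3)}(2)=\varphi(g)$.

*Step 3: gaps add.* Suppose that $i$ has row $(b,a,0,\dots,0)$ and $j$ has row $(c,b,0,\dots,0)$. We claim that
$$\gamma_j(2)=\gamma_i(1)+\gamma_i(2).\tag{3}$$
Here $\rho(2)=-a$, and $\rho$ is zero elsewhere. In case (i), we get $y_{j2}=y_{i1}$ and $y_{i3}=y_{j3}=0$. In case (ii), we have $m\ge4$, and we get $y_{j2}-y_{i1}=y_{j4}-y_{i3}$ and $y_{j4}=y_{j3}$. Either way (3) follows.

*Step 4: the flex is a multiple of the potential.* Put $\lambda=\varphi(1)$ and $S_h=R_3$. We show by induction on $p$ that $\gamma_i(2)=\lambda a_p$ for every node $i$ with row $S_p$.

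For $p=0$, this is Step 2. For $p<h$, the first gap of $S_p$ is some $a_{p'}\in G$ with $p'\le p$. Thus
$$\gamma_{S_p}(1)=\varphi(a_{p'})=\gamma_{S_{p'}}(2)=\lambda a_{p'},$$
and (3) gives the assertion for $p+1$.

So $\varphi(g)=\lambda g$ whenever $g\in G$ is one of the $a_p$. Applying (3) to $T(g,2)$ and $R_3$ gives $\varphi(r-g)+\varphi(g)=\lambda r$. Hence $\varphi(g)=\lambda g$ on all of $G$. The only gaps that may lie outside $G$ are the second gaps of the rows $S_p$, which we have already treated. Therefore $\gamma_i(\ell)=\lambda g_i(\ell)$ for all $i$ and all $\ell<m$.

In case (ii), this says that $y=\lambda\hat\pi$. In case (i), let $a=\pi_{im}$, which lies in $G$. The pair $(T(a,m-1),i)$ has maximum 0 at $u=m-1$, so
$$y_{im}=y_{T(a,m-1),\,m-1}=\lambda a.$$
The step $[R_{m+1},m]\to t$ has length 0 and gives $y_t=\lambda r$. Thus $y=\lambda\pi$. ∎

## 8. The number of facets

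The next lemma transfers lower bounds to large hop limits.

**Lemma 6.** *Let $3\le k_0\le n_0$. The values of $f$ and $\kappa$ at $(n,k)$ are at least their values at $(n_0,k_0)$ in the following cases:*

(i) *for $P^+$, if $k_0\le k$ and $n_0-k_0\le n-k$;*

(ii) *for $P$, if $k_0<k$ and $n_0+2k_0\le n$.*

*Proof.* Place a copy $D_0$ of the smaller digraph in $D$, with source $s_0$ and sink $t$.

For (i), join $s$ to $s_0$ by a path of $k-k_0$ arcs outside $D_0$. Pass to the face where all arcs outside this path and $D_0$ have value 0, and then to its face where the path arcs have value 1.

For (ii), write $k-k_0=e+zk_0$ with integers $1\le e\le k_0$ and $z\ge0$. Join $s$ to $s_0$ by a path of $e$ arcs, and attach a cycle of $k_0$ arcs at $s_0$, using new nodes. Set all arcs outside the path, the cycle and $D_0$ to 0. A remaining chain traverses the cycle at most $z$ times. Those that traverse it exactly $z$ times span a face, and they have $k_0$ arcs available in $D_0$.

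In both cases we obtain a face that equals the smaller polyhedron with constant integral coordinates appended. Each facet of this face is its intersection with a facet of the larger polyhedron. An integral inequality for the latter restricts to one for the former. ∎

Fix $0<\varepsilon\le1/2$. By the *main range* we mean $5\le k\le n$ for $P$ and $4\le k\le(1-\varepsilon)n$ for $P^+$, with $n$ sufficiently large. For $P^+$, constants in statements about the main range may depend on $\varepsilon$.

Lemma 6 will be used as follows. Let $\omega_0\ge14$ be a constant, and suppose that $(n,k)$ is in the main range with $n<\omega_0k$. Put
$$n_0=\lfloor\varepsilon n\rfloor,\qquad k_0=\lfloor n_0/\omega_0\rfloor,\tag{4}$$
taking $\varepsilon=1/2$ for $P$. Then Lemma 6 applies, and we have $k_0\ge5$, $n_0\ge\omega_0k_0$ and $k_0n_0=\Omega(n^2)$.

**Theorem 7.** *Let $k\ge5$ for $P$ and $k\ge4$ for $P^+$.*

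(i) *As $n/k\to\infty$, uniformly in $k$ and in the integer $H\ge1$,*
$$\ln f_H=(1+o(1))\,n\ln\binom{\min\{H,n\}+d}{d}.$$

(ii) *As $n/k\to\infty$, uniformly in $k$, we have $f=(n/k)^{(1+o(1))dn}$.*

(iii) *Throughout the main range, $\ln f=\Theta(kn\ln(2n/k))$.*

*Proof.* Put $\omega=n/k$. We first prove (i) for $H\le n$.

In an admissible potential of height at most $H$, each row is determined by $d$ nonnegative integral gaps with sum at most $H$. There are at most $H$ choices for $r$. By Theorem 2,
$$f_H\le H\binom{H+d}{d}^n,$$
which gives the upper estimate.

For the lower estimate, let $q=\lfloor\omega/\ln\omega\rfloor$ and $r=\min\{H,dq\}$. Use the frame with $a_p=p+1$ and
$$G=\{a\in\{0,\dots,r\}:\min\{a,r-a\}\le q\}.$$
It has at most $m(2q+2)+r\le5kq=o(n)$ rows. Assign these rows to fixed nodes.

Let $\nu$ be the number of vectors in $\{0,\dots,q\}^d$ with sum at most $H$. Each has sum at most $r$. Give every remaining node any one of them as its gap vector, with last gap 0 appended in the case of $P$. By Theorems 5 and 2, different choices give different facets of height $r$. Therefore $\ln f_H\ge(1-o(1))\,n\ln\nu$, and it suffices to show
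$$\ln\nu\ge(1-o(1))\ln\binom{H+d}{d}.\tag{5}$$

Suppose first that $H\ge d\sqrt q$. We have $\nu\ge\min\{q,H/d\}^d$ and $H/d\le2\omega$. Hence
$$\ln\nu\ge d\big(\ln(H/d)-\ln(4\ln\omega)\big),\qquad \ln\binom{H+d}{d}\le d\ln(2eH/d).$$
Since $\ln(H/d)\ge\frac12\ln q\sim\frac12\ln\omega$, we obtain (5).

Suppose next that $H<d\sqrt q$, and let $z=\lfloor H/(q+1)\rfloor$. Dividing each gap by $q+1$ with remainder shows that
$$\binom{H+d}{d}\le\nu\binom{z+d}{d}.$$
If $z=0$, this is (5). Otherwise, as $x\ln(e(1+d/x))$ is increasing in $x$,
$$\ln\binom{z+d}{d}\le z\ln\big(e(1+d/z)\big)\le\frac Hq\big(\ln(eq)+\ln(1+d/H)\big).$$
On the other hand, $\ln\binom{H+d}{d}\ge H\ln(1+d/H)$, and $\ln(1+d/H)\ge1/(2\sqrt q)$. So $\ln\binom{z+d}{d}$ is at most $O(\ln q/\sqrt q)$ times $\ln\binom{H+d}{d}$. This again gives (5).

Now $\ln\binom{n+d}{d}=d(\ln\omega+O(1))$, so the case $H=n$ gives $\ln f_n\sim dn\ln\omega$. For $H\ge n$, Lemma 3(iii) gives
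$$f_n\le f_H\le f\le(C\omega)^{dn}.$$
This proves (ii) and the rest of (i).

The upper bound in (iii) is Lemma 3(iii). The lower bound follows from (ii) if $n\ge\omega_0k$ for a sufficiently large constant $\omega_0$. Otherwise, apply that case to the pair (4) and use Lemma 6. ∎

## 9. The size of the coefficients

**Theorem 8.** *Throughout the main range, $\kappa=2^{\Theta(kn)}$ for both $P$ and $P^+$.*

The restrictions on $k$ are needed.

- For $P$ with $k=4$, we have $\kappa=1$ by [1].
- For $P^+$ with $k=3$, each arc has only one copy. The indicator of $\{\pi>0\}$ is then a flex, so Theorem 2 gives $\kappa=1$.
- For $P^+$ with $n-k=o(n)$, Lemma 3(ii) gives $\kappa=2^{o(kn)}$.

To prove the lower bound, we force $\Omega(kn)$ successive doublings on $n$ nodes. On average, each node must therefore take part in $\Omega(k)$ of them.

Let $L=k-2\ge3$, and let $X=(X_i)_{i\in I}$ be a family of vectors in $\mathbb R^L$. A *test* is a quadruple $(i,i';\ell,\ell')$ with $i,i'\in I$ and $1\le\ell,\ell'\le L$. Its *value* on $X$ is
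$$(X_i-X_{i'})(\ell')-(X_i-X_{i'})(\ell).$$
The family *passes* the test if this value is zero. A vector $Y\in\mathbb R^L$ is a *witness* for the test if each of $Y-X_i$ and $Y-X_{i'}$ attains its maximum at both $\ell$ and $\ell'$.

**Lemma 9.** *Suppose that every test in a nonempty set $\mathcal T$ has a witness among $(Y_j)_{j\in J}$, and that a further test $\theta$ has nonzero value on $X$. Let $n\ge|I|+|J|+2L$. Then each of $P$ and $P^+$ has a facet with the following property. For every inequality $c^Tx\ge\gamma$ defining it, there is a family $X^c$, whose entries are coefficients of $c$, that passes all tests in $\mathcal T$ and fails $\theta$.*

*Proof.* Regard $I$ and $J$ as disjoint subsets of $V$. Outside them, choose disjoint paths $s=u_1,\dots,u_L$ and $v_1,\dots,v_L=t$, and give their arcs length 0. Put $z_{ij}=\max_\ell(Y_j-X_i)(\ell)$. For a large $K$ and for $i\in I$, $j\in J$, set
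$$\sigma_{u_\ell i}=X_i(\ell)+K(L+1-\ell),\qquad \sigma_{ij}=z_{ij}+K,\qquad \sigma_{jv_\ell}=K\ell-Y_j(\ell).$$
All other arcs get length $r=K(L+2)$.

For large $K$ all lengths are nonnegative, so a chain using one of the other arcs has length at least $r$. Every remaining chain has the form
$$u_1,\dots,u_\ell,\ i,\ j,\ v_{\ell'},\dots,v_L.$$
It has $k+\ell-\ell'$ arcs and length
$$r+K(\ell'-\ell)+X_i(\ell)+z_{ij}-Y_j(\ell').$$
The hop limit means $\ell\le\ell'$. If $\ell<\ell'$, the length exceeds $r$ for large $K$. If $\ell=\ell'$, it is at least $r$, with equality exactly when $Y_j-X_i$ is maximal at $\ell$. Thus $\sigma^Tx\ge r$ is valid for both polyhedra and is attained.

For $c\in\mathbb R^A$, define $X^c_i(\ell)=c_{u_\ell i}$. The value of $\theta$ on $X^c$ is linear in $c$. It is nonzero for $c=\sigma$, and zero for the left hand sides of (1).

By Farkas' lemma, $\sigma^Tx\ge r$ is a positive combination of facet defining inequalities, plus an equation (1) in the case of $P$. One of these inequalities must fail $\theta$. Let $F$ be its facet. Every inequality defining $F$ then fails $\theta$, and $F$ contains all chains that are tight for $\sigma$.

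Let $c^Tx\ge\gamma$ define $F$, and let $Y_j$ be a witness for $(i,i';\ell,\ell')\in\mathcal T$. For $h\in\{\ell,\ell'\}$, the two chains through $u_h,i,j,v_h$ and $u_h,i',j,v_h$ lie in $F$. Hence
$$c_{u_hi}-c_{u_hi'}=c_{i'j}-c_{ij}.$$
The right hand side does not depend on $h$, so $X^c$ passes the test. ∎

**Lemma 10.** *For integers $L\ge3$ and $M\ge1$, there are a family $X$ with $|I|\le10M$, a nonempty set $\mathcal T$ of tests, and tests $\theta_1,\dots,\theta_M$ such that:*

(i) *$X$ passes $\mathcal T$ and fails $\theta_1$;*

(ii) *on every family passing $\mathcal T$, the value of $\theta_M$ is $\mu^{M-1}$ times that of $\theta_1$, for a fixed $\mu$ with $|\mu|\ge2^{L/4}$;*

(iii) *at most $5L+20M$ vectors provide witnesses for all tests in $\mathcal T$.*

*Proof.* For $1\le p\le M$, *group* $p$ consists of eight indices: $\mathsf a_p$, $\mathsf d_p$, and $\mathsf b_{p,e},\mathsf c_{p,e}$ for $e\in\mathbb Z/3\mathbb Z$. For $p<M$ there are two further indices $\mathsf e_p$ and $\mathsf f_p$. Put $\theta_p=(\mathsf a_p,\mathsf d_p;1,2)$ and
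$$\mu=-\sum_{h=1}^{L-2}(-2)^h.$$
Then $|\mu|=\frac23\,|(-2)^{L-2}-1|\ge\max\{2,2^{L-3}\}\ge2^{L/4}$.

*The tests.* For each group $p$ and each $1\le\ell\le L-2$, write $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ for $\mathsf a_p,\mathsf b_{p,\ell\bmod3},\mathsf c_{p,\ell\bmod3},\mathsf d_p$. We include five types of *doubling tests* on the window $\{\ell,\ell+1,\ell+2\}$:
$$(\mathsf a,\mathsf c;\ell,\ell+1),\quad(\mathsf b,\mathsf d;\ell,\ell+1),\quad(\mathsf b,\mathsf c;\ell+1,\ell+2),$$
$$(\mathsf a,\mathsf b;\ell,\ell+2),\quad(\mathsf c,\mathsf d;\ell,\ell+2).$$
For each $p<M$ we also include five *linking tests*:
$$(\mathsf e_p,\mathsf a_{p+1};1,2),\quad(\mathsf f_p,\mathsf d_{p+1};1,2),\quad(\mathsf e_p,\mathsf a_p;2,L),$$
$$(\mathsf f_p,\mathsf d_p;2,L),\quad(\mathsf e_p,\mathsf f_p;1,L).$$

*Proof of (ii).* Let $X'$ pass the doubling tests, and fix a group and a window. Subtract $X'_{\mathsf d}$ from the other three vectors, and shift each by a constant so that it vanishes at $\ell$. The five tests say that, on the window, the resulting vectors for $\mathsf b,\mathsf c,\mathsf a$ are
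$$(0,0,\beta),\qquad(0,-\beta,0),\qquad(0,-\beta,\beta)$$
for some $\beta$. Thus $W_p=X'_{\mathsf a_p}-X'_{\mathsf d_p}$ satisfies
$$W_p(\ell+2)-W_p(\ell+1)=-2\big(W_p(\ell+1)-W_p(\ell)\big).$$
Let $\Delta_p=W_p(2)-W_p(1)$ be the value of $\theta_p$. Summing the differences gives $W_p(L)-W_p(2)=-\mu\Delta_p$.

For $U=X'_{\mathsf e_p}-X'_{\mathsf f_p}$, the first four linking tests give
$$U(1)-U(2)=-\Delta_{p+1},\qquad U(L)-U(2)=-\mu\Delta_p.$$
Given these, the fifth linking test is equivalent to $\Delta_{p+1}=\mu\Delta_p$. This proves (ii).

*Proof of (i).* Let $w_p(h)=\delta\mu^p(-2)^h$ with $\delta>0$. For $i$ in group $p$, set
$$X_i(h)=ph+\xi_i(h).$$
Here $\xi_{\mathsf a_p}=w_p$, and for $1\le\ell\le L-2$,
$$\xi_{\mathsf b_{p,\ell\bmod3}}(\ell+2)=3w_p(\ell),\qquad \xi_{\mathsf c_{p,\ell\bmod3}}(\ell+1)=-3w_p(\ell).$$
All other entries of $\xi$ are zero. Choose $\delta$ so small that $|\xi_i(h)|\le1/10$ for all $i$ and $h$.

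On the window starting at $\ell$, with $w=w_p(\ell)$, the vectors $\xi_{\mathsf a},\xi_{\mathsf b},\xi_{\mathsf c},\xi_{\mathsf d}$ are
$$(w,-2w,4w),\qquad(0,0,3w),\qquad(0,-3w,0),\qquad(0,0,0).$$
So $X$ passes the doubling tests. Next define
$$X_{\mathsf e_p}(1)=X_{\mathsf a_{p+1}}(1)-X_{\mathsf a_{p+1}}(2),\qquad X_{\mathsf e_p}(L)=X_{\mathsf a_p}(L)-X_{\mathsf a_p}(2),$$
with all other entries zero. Define $X_{\mathsf f_p}$ in the same way with $\mathsf d$ in place of $\mathsf a$. The first four linking tests hold by construction. Since $\Delta_p=6\delta\mu^p$, the fifth holds too, and $\theta_1$ fails.

*Proof of (iii).* Each linking test $(i,i';\ell,\ell')$ gets its own witness, equal to $X_i$ at $\ell$ and $\ell'$ and sufficiently negative elsewhere. This uses fewer than $5M$ vectors.

The doubling tests share witnesses. Fix one of the five types and an integer $b$, and consider all tests of that type with $\ell+3p=b$. Their windows are pairwise disjoint. Choose $\Psi:\mathbb Z\to\mathbb R$ such that, for every integer $p$,
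$$\Psi(h+1)-\Psi(h)=\begin{cases}p&\text{if }h\in\{b-3p,\ b-3p+1\},\\ p-\frac12&\text{if }h=b-3p+2.\end{cases}$$
These increments are nonincreasing in $h$. Hence $\Psi(h)-ph$ has a constant value $Z_p$ on the window starting at $b-3p$, and is at most $Z_p-\frac12$ outside it.

For each test $(i,i';h,h')$ under consideration, put $Y=\Psi+\xi_i$ at $h$ and $h'$. At all remaining positions put $Y=\Psi-1$.

Take one such test, belonging to group $p$, and let $i''\in\{i,i'\}$. Since $X$ passes the test, $Y-X_{i''}$ has equal values at $h$ and $h'$. The values of $Y-X_{i''}$ satisfy the following bounds.

- At $h$ and $h'$ they are at least $Z_p-\frac2{10}$.
- At the third position of the window the value is at most $Z_p-\frac9{10}$.
- Outside the window they are at most $Z_p-\frac12+\frac2{10}=Z_p-\frac3{10}$.

So $Y$ is a witness for all these tests at once. There are five types and at most $L+3M$ relevant values of $b$. This gives at most $5L+20M$ witnesses in total. ∎

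*Proof of Theorem 8.* The upper bound is Lemma 3(i).

For the lower bound, first let $k\ge5$ and $n\ge14k$. Apply Lemma 10 with $L=k-2$ and $M=\lfloor n/60\rfloor$. Then
$$|I|+|J|+2L\le30M+7L\le n,$$
so Lemma 9 applies with $\theta=\theta_1$.

Take any integral inequality for the resulting facet. The value of $\theta_1$ on $X^c$ is a nonzero integer. Hence the value of $\theta_M$ has absolute value at least $2^{L(M-1)/4}$. It is a signed sum of four coefficients of $c$, so
$$\kappa\ge\tfrac14\,2^{(k-2)(\lfloor n/60\rfloor-1)/4}=2^{\Omega(kn)}.$$

If $n<14k$, apply this bound to the pair (4) with $\omega_0=14$, and use Lemma 6.

There remains $P^+$ with $k=4$. Let $h=\lfloor(n-6)/7\rfloor$, $a_p=2^p$ and $r=2^h$, and take
$$G=\{2^p,\ r-2^p:0\le p\le h\}.$$
This frame has at most $7h+6\le n$ rows. Give all remaining nodes the zero row. By Theorem 5 we obtain a facet whose inequality has both 1 and $2^h$ as coefficients on arcs leaving $s$. Since $P^+$ is full-dimensional, $\kappa\ge2^h=2^{\Omega(n)}$. ∎

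## 10. Open questions

- For $k\ge5$, and for $P^+$ also $k=4$, the proofs give $\ln f=dn\big(\ln(n/k)+O(\ln\ln(n/k))\big)$ as $n/k\to\infty$. Can the error term be reduced to $O(1)$?
- For fixed $k$, does $(\ln\kappa)/n$ converge?
- What is the order of $\ln\kappa$ for the dominant when $n-k=o(n)$?
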